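# A Rank–Flow Theorem for Distributed Solutions to Linear Equations with a Known Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how much communication and time a network of agents needs to solve $Ax=b$ exactly, when the network and $A$ are known in advance, $b$ is distributed, and messages are real scalars. The governing quantity is the largest ratio $\rho_T$, over two disjoint sets of agents, between the rank of the corresponding block of $A^+$ and the flow that can pass between the sets along paths of at most $T$ links. Every $T$-round algorithm with continuous messages and a fixed schedule sends at least $\rho_{2T}/2$ scalars over some link. Two linear algorithms attain this bound up to polylogarithmic factors in communication and time, for every matrix and every deadline. The first does so in expectation on every connected undirected network. The second is deterministic and loses a further factor in communication equal to the minor density of the network. This factor is less than three for planar networks, and a loss of its order is unavoidable for linear algorithms on some networks. For planar networks, we also determine the optimal number of rounds with bounded messages for each matrix, up to polylogarithmic factors. As an application, after an offline design, every Laplacian sparse system with bounded blocks on a planar network is solved with polylogarithmically many scalars per link in total, regardless of its conditioning and of communication delays.

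*Keywords:* distributed method, linear equations, communication complexity, network flow, planar network

## 1. Introduction

In many networked systems, each agent holds part of the right-hand side of $Ax=b$ and needs part of the solution. Links have limited capacity, and the solution is needed by a deadline. It is therefore natural to ask, for a given network and a given matrix, which combinations of communication and time are possible.

Many distributed algorithms for $Ax=b$ are available, e.g., [1, 2, 3, 4, 5]. In [2], the agents exchange estimates of the whole solution, and [3] allows them to do so asynchronously. Ref. [4] shortens the messages by using the sparsity of $A$, while [5] spreads each estimate over several rounds. In [1], Wang et al. consider Laplacian sparse matrices, whose nonzero blocks follow the communication graph. Their two algorithms converge linearly and send only two or four parts of a vector to each neighbor per iteration. The total communication still grows with the condition number and the accuracy, and asynchronous updates are left as future work.

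The limits of communication are understood for special matrices or special networks. Graph Laplacians can be solved in an almost optimal number of rounds [6, 7]. In [8, 9], the optimal time is characterized up to polylogarithmic factors for delivering packets and for aggregating values within connected groups of agents. In [10], general matrices are studied through the ranks of their blocks across the cuts of a graph. Ref. [11] proves that on a tree these ranks are exactly the dimensions of the signals needed on the edges. In directed networks, cut conditions do not suffice for computing linear functions by linear codes [12]. We are not aware of a sufficiency theorem for general matrices under a deadline, or for a single deterministic solve on general planar networks even without one.

In this paper, we prove such a theorem. The rank–flow ratio $\rho_T$ is defined in Section 3. Let $\delta$ be the minor density of the network, and let $L$ be the logarithm of the problem size. The results are as follows.

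1) Every exact $T$-round algorithm with continuous messages and a fixed schedule sends at least $\rho_{2T}/2$ scalars over some link (Theorem 1).
2) On every connected undirected network, $O(TL^3)$ rounds and an expected $O(\rho_TL^5)$ scalars per link suffice (Theorem 2).
3) Deterministically, $O(TL^3)$ rounds and $O(\delta\lceil\rho_T\rceil L^6)$ scalars per link suffice (Theorem 3). For linear algorithms, a factor of order $\delta$ is necessary on some networks (Example 2).
4) With $k$ scalars per link per round, the optimal number of rounds is $\min\{T:\rho_T\le kT\}$, up to a factor $O(\delta L^7)$ (Theorem 4).

The matrix may be dense, rectangular or singular. The results have two main restrictions. The arithmetic is exact, and the coefficients of the algorithms are designed offline from $A$, at a cost that is not counted. The algorithms in [1] need no such design. Our upper bounds thus concern repeated solves with one matrix.

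The proofs build on several earlier ideas. The lower bound adapts the moving cuts of [8, 13]. Lemma 1 is a variational form of the exponential-demand argument for hop-constrained expander decompositions [14], and Lemma 2 is the ball-growing construction of [15]. Lemma 3 combines them with recursive skeletonization [16, 17]. Its key feature is that the reduced problem is a submatrix of the original one, so losses do not compound over the recursion. Lemma 4 draws on random brambles [18] and on the relation between crossing flows and minors [19].

The rest of the paper is arranged as follows. Section 2 gives preliminaries, and Section 3 formulates the problem and states the lower bound. The algorithms are developed in Section 4 and compared with iterative methods in Section 5. Section 6 gives two examples, Section 7 concludes, and Section 8 proves the lower bound.

## 2. Preliminaries

### 2.1. Graph Theory

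Let $\mathcal G(V,E)$ be a simple undirected graph with $n$ vertices and diameter $D$. Its *minor density* $\delta$ is the largest ratio of edges to vertices in a simple minor of $\mathcal G$. Planar graphs have $\delta<3$, and graphs with no $K_h$ minor have $\delta=O(h\sqrt{\log h})$ [20]. Every graph has $\delta\le\sqrt{|E|}$.

Let $S,S'\subset V$ be disjoint and let $T\ge1$ be an integer. We denote by $f_T(S,S')$ the maximum value of a fractional flow from $S$ to $S'$ that uses only paths of at most $T$ edges, when every edge has capacity one. By linear programming duality,

$$
f_T(S,S')=\min\Big\{\sum_{e}\ell_e:\ \ell\ge0,\ \sum_{e\in P}\ell_e\ge1\text{ for every such path }P\Big\}. \tag{1}
$$

In particular, $f_n(S,S')$ is the size of a minimum edge cut between $S$ and $S'$.

To bound edge loads, we use the following Chernoff bound [21, Theorem 4.4]. If $Y$ is a sum of independent indicator variables, then

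$$
\Pr[Y\ge t]\le2^{-t}\quad\text{for }t\ge6\,\mathbb EY. \tag{2}
$$

### 2.2. Laplacian Sparse Matrix

Each row and each column of a matrix is owned by a vertex. We write $A[S',S]$ for the submatrix with rows owned by $S'$ and columns owned by $S$.

**Definition 1** ([1])**.** *A matrix $A$ is Laplacian sparse if $A[\{i\},\{j\}]=0$ whenever $i$ and $j$ are distinct and not adjacent in $\mathcal G$.*

Such matrices arise in power flow problems. In DC power flow and in the fast decoupled method [22], the matrix stays fixed while the right-hand side changes. This is the setting considered below.

## 3. Problem Formulation

The vertices of $\mathcal G$ are the agents. Agent $i$ holds the part $b_i$ of $b$ and must obtain the part $x_i$ of

$$x=\Phi b,\qquad \Phi=A^+,$$

where $A^+$ is the Moore–Penrose inverse. Thus $x$ is the minimum-norm least-squares solution. Every matrix $\Phi$ arises in this way. We exclude the trivial case in which $\Phi$ is block diagonal.

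**Assumption 1.** *The graph $\mathcal G$ is connected and does not change with time.*

**Assumption 2.** *The algorithm may depend on $\mathcal G$ and $A$ in any way. Only the communication that takes place after $b$ is given is counted.*

An *algorithm* proceeds in rounds. In each round, a predetermined number of real scalars is sent in each direction of each link. Each scalar is a continuous function of the sender's $b_i$ and of the scalars it received in earlier rounds. At the end, each agent computes its output from what it holds.

The algorithm is *exact* if the output is $\Phi b$ for every $b$, and *linear* if all its functions are linear. The *load* $\beta_e$ is the total number of scalars sent over link $e$, in both directions and all rounds. A *randomized exact algorithm* is a random choice, independent of $b$, among exact algorithms.

Let $N$ be the number of agents plus the numbers of rows and columns of $A$, and let $L=\lfloor\log_2N\rfloor+1$. Then $N<2^L$ and $L\ge3$.

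**Definition 2** (Rank–flow ratio)**.** *For an integer $T\ge1$,*

$$
\rho_T=\max_{S\cap S'=\emptyset}\ \frac{\operatorname{rank}\Phi[S',S]}{f_T(S,S')},
$$

*where $0/0=0$ and $r/0=\infty$ for $r>0$.*

This ratio limits every exact algorithm, linear or not.

**Theorem 1.** *Under Assumptions 1 and 2, every exact algorithm with at most $T$ rounds has $\max_e\beta_e\ge\rho_{2T}/2$. Every randomized exact algorithm with at most $T$ rounds has $\max_e\mathbb E\beta_e\ge\rho_{2T}/2$.*

The proof is given in Section 8.

**Remark 1.** *The ratio tests one pair of sets at a time, with the whole network available to that pair. An algorithm must serve all pairs at once. It must also bring the right scalars together at agents that can combine them. The next section shows that these further requirements cost little.*

## 4. Communication-efficient Algorithms

Throughout this section, $T$ is fixed, $\rho=\rho_T$ is finite, and $H=8L^2T$. We first reduce the application of $\Phi$ to $O(L)$ stages of local products. The two algorithms differ only in how they carry out these products.

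### 4.1. Reduction to Local Products

A *terminal* of a submatrix of $\Phi$ is one of its rows or columns. It is located at its owner, and paths and distances between terminals refer to their owners. The first lemma finds edge lengths of small total size under which all terminals can reach random nearby terminals without congestion.

**Lemma 1.** *Let $\mathcal T$ be a set of $\nu$ terminals and let $\gamma,\eta>0$. There exists $\ell\ge0$ with $\sum_e\ell_e\le\nu\ln\nu/\gamma$ and the following property. Let $d$ be the distance under the edge lengths $\ell_e+\eta$, and let*

$$
p_a(y)=\frac{\exp(-d(a,y))}{\sum_{y'\in\mathcal T}\exp(-d(a,y'))},\qquad a,y\in\mathcal T.
$$

*Then there are random $d$-shortest paths $P(a,y)$ from $a$ to $y$ such that*

$$
\sum_{a,y\in\mathcal T}p_a(y)\Pr[e\in P(a,y)]\le\gamma,\qquad\forall e\in E. \tag{3}
$$

*Proof.* Write $d_\ell$ for the distance under the lengths $\ell_e+\eta$, and consider, for $\ell\ge0$,

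$$
F(\ell)=\gamma\sum_e\ell_e+\sum_{a\in\mathcal T}\ln\sum_{y\in\mathcal T}\exp(-d_\ell(a,y)).
$$

Each inner sum lies in $[1,\nu]$, because the term $y=a$ equals one. Hence the continuous function $F$ attains its minimum at some $\ell$, and

$$\gamma\sum_e\ell_e\le F(\ell)\le F(0)\le\nu\ln\nu.$$

Let $w\in\mathbb R^E$ be nonnegative. The right derivative of $d_{\ell+sw}(a,y)$ at $s=0$ is $\min_P\sum_{e\in P}w_e$, where $P$ ranges over the finitely many $d_\ell$-shortest paths from $a$ to $y$. The right derivative of $F(\ell+sw)$ at $s=0$ is nonnegative, so

$$
\sum_{a,y}p_a(y)\min_P\sum_{e\in P}w_e\le\gamma\sum_ew_e.
$$

Thus, for every probability vector $w$ on the edges, some choice of one shortest path per pair has $w$-average load at most $\gamma$. The minimax theorem gives a random choice that satisfies (3). □

**Lemma 2.** *Let $d$ be a metric on $V$ and let $r>0$. Any set of at most $N$ terminals can be partitioned into clusters $K$, with centers $c_K\in K$, such that the sets $B(K)=\{v\in V:d(v,K)<r\}$ satisfy:*

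1) *$d(v,c_K)\le2rL$ for all $v\in B(K)$;*
2) *each vertex belongs to at most $L$ of the sets $B(K)$.*

*Proof.* We proceed in phases. At the start of a phase, all unclustered terminals are available. While some terminal $c$ is available, let $K_j$ be the set of available terminals within distance $2rj$ of $c$. Take the least $j\ge0$ with $|K_{j+1}|\le2|K_j|$. As $N<2^L$, we have $j\le L-1$. Make $K_j$ a cluster with center $c$, and make all of $K_{j+1}$ unavailable. This gives 1).

Each phase clusters at least half of the remaining terminals, so there are at most $L$ phases. Two clusters of the same phase are more than $2r$ apart, so their sets $B(K)$ are disjoint. This gives 2). □

In a *local product* on a group of terminals, some terminals of the group hold one scalar each. Some terminals of the group, possibly the same ones, must each receive one prescribed linear combination of these scalars.

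**Lemma 3.** *Let $\Psi$ be a submatrix of $\Phi$ with $\nu$ terminals, including at least one row and one column. There exist a submatrix $\Psi'$ of $\Psi$ with at most $3\nu/4$ terminals, and at most $\nu$ groups $\mathcal T_K$ of terminals of $\Psi$, with the following properties.*

1) *$\Psi$ can be applied by one application of $\Psi'$, one local product on each group, and additions within agents. The local products run in parallel, either all before or all after $\Psi'$.*
2) *Each group has a probability distribution $\mu_K$ on the terminals. For $a\in\mathcal T_K$ and $y$ in the support of $\mu_K$, there is a random path $P(a,y)$ from $a$ to $y$ with at most $H$ edges, and*

$$
\sum_K\sum_{a\in\mathcal T_K}\sum_y\mu_K(y)\Pr[e\in P(a,y)]\le480\rho L^4,\qquad\forall e\in E. \tag{4}
$$

*Proof.* Let

$$r=\frac1{2L},\qquad\eta=\frac r{2T},\qquad\gamma=32\rho L^3.$$

Apply Lemma 1 to the terminals of $\Psi$, and then Lemma 2 with the resulting distance $d$. Let $\mathcal T_K$ be the set of terminals of $\Psi$ located in $B(K)$.

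*Proof of 1).* Let $S_K$ be the set of owners of the terminals in $K$, and let $E_K$ be the set of edges with an endpoint in $B(K)$. Consider a path of at most $T$ edges from $S_K$ to $V\setminus B(K)$. Its initial segment, up to the first vertex outside $B(K)$, lies in $E_K$ and has length at least $r$. The terms $\eta$ contribute at most $r/2$ to this length, so $\ell$ contributes at least $r/2$. By (1),

$$f_T(S_K,V\setminus B(K))\le4L\sum_{e\in E_K}\ell_e.$$

Each edge belongs to at most $2L$ sets $E_K$, and $\ln\nu\le L$. Therefore,

$$
\sum_K\rho\,f_T(S_K,V\setminus B(K))\le8\rho L^2\cdot\frac{\nu L}{\gamma}=\frac\nu4. \tag{5}
$$

Suppose first that at least half of the terminals are columns. Let $J_K$ be the set of columns in $K$. Restrict these columns to the rows of $\Psi$ located outside $B(K)$, and choose among them a basis $J_K'\subset J_K$ of their span. Then there is a matrix $X_K$ such that

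$$
\Psi_{:,J_K}=\Psi_{:,J_K'}X_K+R_K,
$$

where $R_K$ vanishes on all rows located outside $B(K)$.

Let $\Psi'$ consist of all rows of $\Psi$ and the columns in $\bigcup_KJ_K'$. By Definition 2 and (5), $\sum_K|J_K'|\le\nu/4$. Hence $\Psi'$ has at most $\nu/2+\nu/4$ terminals. For every input $u$,

$$
\Psi u=\Psi'\big(X_Ku_{J_K}\big)_K+\sum_KR_Ku_{J_K}.
$$

One local product on $\mathcal T_K$ delivers $X_Ku_{J_K}$ to the terminals $J_K'$ and $R_Ku_{J_K}$ to the rows in $\mathcal T_K$. Then $\Psi'$ is applied, and the owner of each row adds up its terms.

If more than half of the terminals are rows, we apply the same argument to the transpose, using the symmetry of $f_T$. Let $I_K$ be the set of rows in $K$. We obtain $I_K'\subset I_K$ with $\sum_K|I_K'|\le\nu/4$ and

$$\Psi_{I_K,:}=X_K\Psi_{I_K',:}+R_K,$$

where $R_K$ vanishes on all columns located outside $B(K)$. Now $\Psi'$ consists of the rows in $\bigcup_KI_K'$ and all columns, and it is applied first. One local product on $\mathcal T_K$ then gives $(\Psi u)_{I_K}=X_K(\Psi'u)_{I_K'}+R_Ku$.

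*Proof of 2).* Let $\mu_K$ be $p_{c_K}$ conditioned on the event $d(c_K,y)\le L$. The denominator of $p_{c_K}$ is at least one, so the excluded probability is at most $\nu\exp(-L)\le1/2$.

Every $a\in\mathcal T_K$ satisfies $d(a,c_K)\le1$. Applying the triangle inequality to the numerator and the denominator of $p_{c_K}$ gives

$$\mu_K(y)\le2p_{c_K}(y)\le2\exp(2)\,p_a(y)\le15\,p_a(y).$$

Each terminal belongs to at most $L$ groups. By (3), the left side of (4) is at most $15L\gamma=480\rho L^4$.

Finally, $d(a,y)\le2L$ for $y$ in the support of $\mu_K$. Every edge has length at least $\eta$, so $P(a,y)$ has at most $2L/\eta=H$ edges. □

We apply Lemma 3 repeatedly, starting from $\Phi$, until no row or no column is left. This takes at most $\log_{4/3}N\le3L$ steps. Thus $\Phi$ is applied in at most $3L$ consecutive *stages*, each consisting of parallel local products on groups that satisfy (4).

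### 4.2. Algorithm Based on Random Meeting Points

The first algorithm carries out each local product at a single agent. For each group, one point $y_K$ is drawn from $\mu_K$. Each terminal $a\in\mathcal T_K$ that holds a scalar sends it along $P(a,y_K)$. The owner of $y_K$ forms the required combinations and sends each one to its receiver $a$ along $P(a,y_K)$.

**Theorem 2.** *Under Assumptions 1 and 2, for every $A$ and every $T$ with $\rho_T<\infty$, there is a randomized exact linear algorithm with $O(TL^3)$ rounds and $\mathbb E\beta_e=O(\rho_TL^5)$ on every link.*

*Proof.* A stage takes at most $2H$ rounds, and each path carries at most two scalars. By (4), the expected load of a link in one stage is at most $960\rho L^4$. There are at most $3L$ stages. □

**Remark 2.** *If the random choices are renewed for each right-hand side from a shared seed, the expected load is the long-run load per solve. Without a deadline, a bound of this kind also follows by applying [11] to the random trees of [23].*

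### 4.3. Algorithm Based on Crossing Trees

In a single solve, the links next to $y_K$ may be heavily loaded. The second algorithm avoids this by giving each terminal its own tree, in such a way that any two trees of a group cross somewhere.

Let $\mu$ be a distribution on terminals. For each pair $(y,y')$ in its support, let $W(y,y')$ be a random connected subgraph of $\mathcal G$ that contains the owners of $y$ and $y'$. A *strand* is a sample of $W(y,y')$ with $y$ and $y'$ drawn independently from $\mu$. A *bundle* is a collection of $m=\lfloor4\delta\rfloor+2$ independent strands. Two subgraphs *meet* if they share a vertex.

**Lemma 4.** *Given two independent bundles, with probability at least $1/55$ some strand of the first meets some strand of the second.*

*Proof.* Call a subgraph *heavy* if an independent strand meets it with probability more than $1/m$, and *light* otherwise. Let $\alpha$ be the probability that a strand is heavy. Let $\pi$ be the probability that two independent strands are both light and meet. We first show that

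$$
3\alpha+\tfrac92m^2\pi>\tfrac12. \tag{6}
$$

Draw independent samples $y_1,\dots,y_m$ from $\mu$, and two further samples $z_{ij},z_{ij}'$ for each pair $i<j$. Given these, draw independently the three strands

$$W(y_i,z_{ij}),\qquad W(z_{ij},z_{ij}'),\qquad W(z_{ij}',y_j)$$

for each pair. Call two of these strands *unrelated* if no sample variable is an argument of both. Two unrelated strands are independent.

A pair $ij$ is *bad* if one of its strands is heavy, or if one of them is light and meets an unrelated light strand. Otherwise it is *good*. There are fewer than $3m^2/2$ strands, so the left side of (6) bounds the probability that a given pair is bad. If (6) fails, some outcome has at least $m(m-1)/4$ good pairs.

In that outcome, unrelated strands of good pairs are disjoint. For each $i$ that belongs to a good pair, let $U_i$ be the union of the strands of good pairs that have the argument $y_i$. The subgraphs $U_i$ are connected and pairwise disjoint. The middle strand of a good pair $ij$ meets $U_i$ and $U_j$. It meets no other $U_l$ and no middle strand of another good pair. It therefore contains a path from $U_i$ to $U_j$ whose interior avoids every $U_l$, and these paths are pairwise disjoint.

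Hence the graph of good pairs is a minor of $\mathcal G$. Its ratio of edges to vertices is at least $(m-1)/4>\delta$, a contradiction. This proves (6), so $\alpha>1/12$ or $m^2\pi>1/18$.

Suppose $\alpha>1/12$. The first strand of the first bundle is heavy with probability $\alpha$. In that case the second bundle meets it with probability at least $1-(1-1/m)^m\ge1/2$. The total probability is at least $1/24$.

Suppose $\lambda=m^2\pi>1/18$. Let $Y$ count the pairs of light strands, one from each bundle, that meet. Then $\mathbb EY=\lambda$. Two pairs with exactly one strand in common are both counted with probability at most $\pi/m$, because the common strand must be light. Pairs with no common strand are independent. Thus

$$\mathbb EY^2\le\lambda+2m^3\cdot\frac\pi m+\lambda^2=3\lambda+\lambda^2.$$

By the Cauchy–Schwarz inequality, $\Pr[Y>0]\ge\lambda/(3+\lambda)\ge1/55$. □

**Theorem 3.** *Under Assumptions 1 and 2, for every $A$ and every $T$ with $\rho_T<\infty$, there is a deterministic exact linear algorithm with $O(TL^3)$ rounds and $\beta_e=O(\delta\lceil\rho_T\rceil L^6)$ on every link.*

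*Proof.* Fix a stage. For a group $\mathcal T_K$, define strands by taking $\mu=\mu_K$ and

$$W(y,y')=P(a^*,y)\cup P(a^*,y'),$$

where $a^*$ is uniform in $\mathcal T_K$. Let $s=55(3L+2)$. For each $K$ and each $a\in\mathcal T_K$, draw $sm$ independent copies of the subgraph

$$
P(a,y)\cup W(y,y'),\qquad y,y'\text{ independent with law }\mu_K, \tag{7}
$$

and let $Q_{K,a}$ be their union. All copies, over all $K$ and $a$, are independent. The subgraph $Q_{K,a}$ is connected, and each of its vertices can be reached from $a$ within it by at most $3H$ edges.

*Crossings.* Each $Q_{K,a}$ contains $s$ independent bundles. By Lemma 4, for distinct $a,a'\in\mathcal T_K$, the subgraphs $Q_{K,a}$ and $Q_{K,a'}$ are disjoint with probability at most

$$(54/55)^s\le\exp(-3L-2)\le\frac1{4N^3}.$$

There are at most $N^3$ triples $(K,a,a')$. With probability at least $3/4$, any two subgraphs of the same group meet.

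*Loads.* Fix an edge. After summation over $a\in\mathcal T_K$, each of the three paths in (7) has the same expected number of uses of this edge, because $a^*$ is uniform. By (4), the expected number of copies that contain the edge is at most $3sm\cdot480\rho L^4$. Since $\delta\ge1/2$, we have $m=O(\delta)$. By (2) and a union bound, with probability at least $3/4$ every edge lies in at most

$$
\bar\beta=O(\delta\rho L^5+L) \tag{8}
$$

of the subgraphs $Q_{K,a}$. We fix an outcome with both properties.

*The local products.* In each $Q_{K,a}$, take a breadth-first spanning tree rooted at the owner of $a$. Suppose that terminal $a$ holds $u_a$ and terminal $a'$ must receive $\sum_aC_{a'a}u_a$. The stage has two halves.

In the first half, each $u_a$ is broadcast along the tree of $a$. For each pair $(a',a)$, one fixed common vertex of the two trees then forms $C_{a'a}u_a$. In the second half, these terms are summed along the tree of $a'$ toward its root, with each non-root vertex sending one partial sum.

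Each half takes at most $3H$ rounds and sends at most one scalar over each edge of each tree. Summing over the stages gives at most $18LH=O(TL^3)$ rounds and a load of at most $6L\bar\beta=O(\delta\lceil\rho\rceil L^6)$. □

**Remark 3** (Asynchronous updates)**.** *The algorithm needs no common clock. Each scalar, identified by its place in the schedule, can be sent once its arguments have arrived. By induction on the round number, the result and the loads are unchanged under arbitrary finite delays.*

*Alternatively, each agent can keep recomputing all its scalars from the values it has received, starting from any state. Suppose that updates continue forever on every link and that each outdated value eventually stops being used. The same induction shows that all scalars and outputs become exact after finitely many updates.*

### 4.4. Optimal Time with Bounded Messages

The algorithms in [1] limit the size of each message rather than the total load. For an integer $k\ge1$, let

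$$\tau_k=\min\{T\ge1:\rho_T\le kT\}.$$

As $\mathcal G$ is connected, $\rho_N\le N$, so $\tau_k\le N$.

**Theorem 4.** *Under Assumptions 1 and 2, suppose that each link carries at most $k$ scalars per round. Every exact algorithm needs at least $\tau_k/2$ rounds, and some deterministic exact linear algorithm uses $O(\delta\tau_kL^7)$ rounds.*

*Proof.* An algorithm with $R$ rounds has load at most $kR$. Theorem 1 gives $\rho_{2R}\le2kR$, so $\tau_k\le2R$.

For the upper bound, take the algorithm of Theorem 3 with $T=\tau_k$, and use random delays as in [24]. Since $\rho\le k\tau_k$, (8) gives $\Delta:=\lceil\bar\beta/k\rceil=O(\delta\tau_kL^5)$.

Within one half of a stage, the trees operate independently, and each uses each of its edges at most once. Delay each tree by an independent uniform number of rounds in $\{0,\dots,\Delta-1\}$. The number of scalars on a given link in a given round is then a sum of independent indicators with mean at most $k$. The number of such link–round pairs is polynomial in $N$. By (2), some choice of delays puts at most $6k+O(L)$ scalars on every link in every round.

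Splitting each round into $O(L)$ rounds meets the limit $k$. There are at most $6L$ halves, so the total number of rounds is $O(L^2(H+\Delta))=O(\delta\tau_kL^7)$. □

## 5. Algorithm Comparison

In this section, we bound $\rho_T$ for Laplacian sparse matrices and for the matrices that stationary iterations can handle.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $A$ be Laplacian sparse, and let each agent own at most $q$ rows and $q$ columns. For $T\ge D$,*

$$\rho_T\le2q(1+n/T).$$

*Hence, on a planar network, the minimum-norm least-squares solution is computed exactly in $O(TL^3)$ rounds with $O(q(1+n/T)L^6)$ scalars per link. For $T=n$, this is $O(qL^6)$ scalars per link.*

*Proof.* Fix nonempty disjoint sets $S,S'$. Let $\kappa$ be the maximum number of vertex-disjoint paths between them. By Menger's theorem, some set $Z$ of $\kappa$ vertices meets every such path. Let $U$ be the set of vertices reachable from $S\setminus Z$ in $\mathcal G-Z$. Then $S\subset U\cup Z$ and $S'\cap U=\emptyset$.

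For $\epsilon>0$, the matrix

$$M=\begin{pmatrix}I&A\\A^{\mathsf T}&-\epsilon I\end{pmatrix}$$

is invertible and Laplacian sparse, with at most $2q$ coordinates per agent. If $y$ is supported on $U$, then $My$ is supported on $U\cup Z$ and is annihilated by $M^{-1}[V\setminus U,U\cup Z]$. The nullity of this block is thus at least the number of coordinates owned by $U$, so its rank is at most $2q\kappa$.

The lower left block of $M^{-1}$ is $(A^{\mathsf T}A+\epsilon I)^{-1}A^{\mathsf T}$, which tends to $\Phi$ as $\epsilon\to0$. Rank cannot increase in a limit, so $\operatorname{rank}\Phi[S',S]\le2q\kappa$.

At most $n/T$ of the $\kappa$ disjoint paths have more than $T$ edges. Also, $f_T(S,S')\ge1$ because $T\ge D$. Therefore,

$$\kappa\le f_T(S,S')+n/T\le(1+n/T)f_T(S,S').$$

This bounds $\rho_T$, and the remaining statements follow from Theorem 3. □

**Corollary 2.** *Consider a linear time-invariant iteration in which each agent has a finite-dimensional state, whose initial value and constant input are linear in $b_i$. Suppose that it sends at most $k$ scalars per link per iteration and that its output converges to $\Phi b$ for every $b$. Then $\rho_n\le k$. Hence, under Assumptions 1 and 2, $\Phi b$ can be computed exactly with $O(\delta kL^6)$ scalars per link in total.*

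*Proof.* Fix $S,S'$, and let $U\supset S$ be one side of a minimum edge cut between them. Let $b$ vanish outside $U$. The agents outside $U$ then form a linear time-invariant system with zero initial state, driven by at most $kf_n(S,S')$ scalar signals. The generating function of their outputs is therefore $\Gamma(z)b_U$, where $\Gamma$ is a rational matrix of rank at most $kf_n(S,S')$. By Abel's theorem,

$$\Phi[V\setminus U,U]=\lim_{z\uparrow1}(1-z)\Gamma(z).$$

This matrix, and its submatrix $\Phi[S',S]$, obey the same rank bound. Thus $\rho_n\le k$, and Theorem 3 applies. □

On a planar network, the communication of polylogarithmically many iterations thus suffices to obtain the exact limit, however slowly the iteration converges. Table 1 compares the algorithms for a Laplacian sparse matrix with scalar blocks and $T\ge D$.

**Table 1: Communication per link**

| Algorithm | Scalars per link | Termination | Knowledge of $A$ |
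|---|---|---|---|
| [2] | $\Theta(n)$ per iteration | asymptotic | local |
| [1], both algorithms | $O(1)$ per iteration | asymptotic | local |
| Random meeting points | $O((1+n/T)L^5)$ in total, expected | $O(TL^3)$ rounds | offline design |
| Crossing trees | $O(\delta(1+n/T)L^6)$ in total | $O(TL^3)$ rounds | offline design |

**Remark 4.** *If the agents initially know only their own rows and neighbors, they can broadcast $A$ and $\mathcal G$ once over a spanning tree and then compute the same design. This costs $O(N^2)$ scalars per link and must be repeated when $A$ changes. The bounds in Table 1 are asymptotic, and no practical advantage on small networks is claimed.*

## 6. Examples

The first example shows that the dependence on $T$ in the bound $\rho_T\le2q(1+n/T)$ is tight up to a logarithm on general networks. It uses the network of [13].

**Example 1.** Let $s\ge5$. Take $w$ disjoint paths with $2^s$ vertices each, and a complete binary tree with $2^s$ leaves. Join the $j$-th leaf to the $j$-th vertex of every path. Then $D\le2s+2$.

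On each path, impose $x_1=b_1$ and $x_j-x_{j-1}=b_j$. On the tree, impose $x_i=b_i$. This system is Laplacian sparse. If $S$ and $S'$ are the sets of first and last vertices of the paths, then $\Phi[S',S]$ is the identity of order $w$.

Give each path vertex its index as its position, and give each tree vertex the index of its leftmost leaf. Weight each tree edge by the difference between the positions of its ends. The total weight is $s2^{s-1}$. For $T=2^{s-1}-1$, every path from $S$ to $S'$ with at most $T$ edges has weight at least $2^{s-1}$. By (1), $f_T(S,S')\le s$. Since $n=\Theta(wT)$,

$$\rho_T\ge\frac ws=\Omega\Big(\frac n{T\log n}\Big),$$

whereas $\rho_n\le4$ by Corollary 1.

The second example shows that the factor $\delta$ in Theorem 3 cannot be replaced by $\delta^{1-\epsilon}$ for any $\epsilon>0$.

**Example 2.** Let $\mathcal G$ be a cubic expander [25], so that every set $U$ of at most $n/2$ vertices has at least $c|U|$ outgoing edges, for a constant $c>0$. Let each agent own one row and one column. Every matrix then has $\rho_n\le1/c$, and $\delta=O(\sqrt n)$.

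In a linear algorithm with all loads at most $\beta$, each agent is described by at most $(3\beta+1)^2$ coefficients. For each of the countably many schedules, the computed matrix is a polynomial function of these coefficients. If $n(3\beta+1)^2<n^2$, the computable matrices therefore form a set of measure zero. Matrix inversion preserves such sets. Hence, for almost every $A$, every deterministic exact linear algorithm has

$$\max_e\beta_e\ge\frac{\sqrt n-1}3=\Omega(\delta\lceil\rho_n\rceil).$$

By Theorem 2, the expected load can still be made $O(L^5)$ on every link.

## 7. Conclusions

In this paper, the communication and time needed to solve linear equations with a known matrix were related to a single ratio of ranks to hop-bounded flows. The ratio gives a lower bound for all exact algorithms with continuous messages and a fixed schedule. It was attained up to polylogarithmic factors in communication and time, in expectation on every connected undirected network and deterministically on networks of bounded minor density. On the latter networks, it also determines the optimal number of rounds with bounded messages for each matrix, up to such factors.

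The results rely on exact arithmetic and an offline design. Finite-precision messages, a distributed design that adapts cheaply to changes in $A$, and the best powers of the logarithm are left for future work.

## 8. Proof of Theorem 1

Fix disjoint sets $S,S'$ with $r=\operatorname{rank}\Phi[S',S]>0$, and an exact algorithm with at most $T$ rounds. Let $\ell$ attain the minimum in (1) for $f_{2T}(S,S')$. Let $\varphi(v)$ be the distance from $S$ to $v$ under the edge lengths $\ell_e+1/(2T)$.

A path from $S$ to $S'$ with at most $2T$ edges has length at least one because of $\ell$. A longer path has length at least one because of the terms $1/(2T)$. Hence $\varphi\ge1$ on $S'$.

For $\theta\in[0,1/2)$, define

$$S_t=\Big\{v:\varphi(v)\le\theta+\frac t{2T}\Big\},\qquad t=0,\dots,T.$$

These sets increase with $t$, contain $S$, and are disjoint from $S'$. Call a scalar *crossing* if it is sent in round $t$ from some $u\in S_{t-1}$ to some $v\notin S_t$. For a scalar sent over $e=(u,v)$ in round $t$, this requires

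$$\varphi(u)-\frac{t-1}{2T}\le\theta<\varphi(v)-\frac t{2T}.$$

This interval has length at most $\ell_e$. Averaging over $\theta$, we find a value for which the number $c$ of crossing scalars satisfies

$$c\le2\sum_e\ell_e\beta_e.$$

Let $b$ vanish outside $S$. We claim that everything held after round $t$ by the agents outside $S_t$ is determined by the crossing scalars. This holds for $t=0$, since these agents have $b_i=0$. In round $t$, an agent outside $S_t$ receives scalars of two kinds. Those sent from $S_{t-1}$ are crossing. Those sent from outside $S_{t-1}$ are determined by the induction hypothesis, as is everything the agent held before. This proves the claim. In particular, the crossing scalars determine $x_{S'}=\Phi[S',S]b_S$.

Now restrict $b_S$ to an $r$-dimensional subspace on which $\Phi[S',S]$ is injective. The crossing scalars then define a continuous injection from $\mathbb R^r$ to $\mathbb R^c$. By invariance of domain, $r\le c$. Therefore,

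$$
r\le2\sum_e\ell_e\beta_e\le2f_{2T}(S,S')\max_e\beta_e. \tag{9}
$$

In particular, $f_{2T}(S,S')>0$. Maximizing over $S,S'$ proves the first statement. The vector $\ell$ does not depend on the algorithm, so taking expectations in the first inequality of (9) proves the second. □
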